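\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pto}{\overset{\rm p}{\to}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{An Elementary Proof of the Sharp Asymptotics of Self-training\\ on High-dimensional Gaussian Mixture Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-training (ST) repeatedly refits a classifier to labels that the classifier itself has produced. For linear classifiers on a two-cluster Gaussian mixture, Takahashi (2022) used the replica method to predict the limiting laws of the weights, the bias and the logits along the whole run, as the dimension and the batch size grow in proportion. We prove this prediction for any fixed number of iterations and for convex losses of polynomial growth. Nonsmooth losses, hard labels, pseudo-label selection, label imbalance and an unpenalized bias are allowed. The proof uses no Gaussian comparison inequality, no state evolution theorem and no leave-one-out expansion. We split the predicted loss derivative into martingale increments and reveal one row and one column of the data matrix for each increment. The law of large numbers then gives an explicit, almost stationary point, and convexity places the minimizer next to it. The prediction presupposes that its self-consistent equations have a unique solution. Under positive regularization, we also prove this for the squared and cross-entropy losses.
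\end{abstract}

\noindent\textbf{Keywords:} Self-training, Pseudo-labels, Sharp asymptotics, Gaussian conditioning, Martingales

\section{Introduction}
Self-training (ST) is a way to learn from unlabeled data. A classifier fitted to a labeled sample assigns \emph{pseudo-labels} to a batch of unlabeled points, a new classifier is fitted to them, and the cycle is repeated. Points on which the old classifier is not confident may be discarded, a device called \emph{pseudo-label selection} (PLS).

\citet{takahashi} described this procedure for linear classifiers on high-dimensional Gaussian mixtures. According to the main result of that paper (Predictions 1--4), each weight coordinate follows a scalar Gaussian recursion, and each logit solves a scalar random optimization problem. The coefficients are fixed by finitely many \emph{self-consistent equations}. The later conclusions of that paper all start from this description.

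The description was obtained with the replica method, whose continuation to zero replicas is not justified. Rigorous results of this type usually rest on a Gaussian min-max theorem, on the state evolution of approximate message passing (AMP), or on leave-one-out expansions. The aim of this paper is to give a proof that needs none of them. The contributions are the following.
\begin{itemize}
\item We construct, for a Gaussian matrix, a pair of vectors that satisfies the stationarity relations of a ridge problem and has prescribed statistics (Lemma~\ref{lem:key}). The construction rests on one exact identity, \eqref{eq:exact}. Its analysis needs only the law of large numbers for independent variables.
\item We deduce Predictions 1--4 (Theorem~\ref{thm:main}).
\begin{itemize}
\item The self-consistent equations say that the gradient at the constructed point is negligible. No auxiliary min-max problem has to be solved, and no Hessian has to be estimated.
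\item The loss need only be measurable in the logit of the previous classifier. Hard labels and PLS therefore require no smoothing.
\end{itemize}
\item We give conditions under which the self-consistent equations have exactly one solution (Proposition~\ref{prop:solve}). With positive regularization, they hold for both families of losses used by \citet{takahashi}.
\end{itemize}

Section~\ref{sec:setup} specifies the data and the algorithm. Section~\ref{sec:sharp} develops the construction and then states the theorem, whose proof is completed in Appendix~\ref{app:proof}. Section~\ref{sec:solve} concerns the solvability of the equations, and Section~\ref{sec:summary} concludes. Appendix~\ref{app:zero} covers an initial fit without regularization, and Appendix~\ref{app:solve} proves Proposition~\ref{prop:solve}.

\subsection{Related works}
For ST on Gaussian mixtures, \citet{oymak} obtained sharp rigorous results for an averaging estimator, which has a closed form. The supervised initial step of our problem was treated by \citet{mignacco}, who found the norm, the overlap and the generalization error by Gordon's inequalities. The closest result for more than one step is that of \citet{cuilu}. They analyze two successive minimizations by nested leave-one-out arguments. They allow the data to be reused, which we do not. Their loss must have four bounded derivatives, also in the earlier logit, which excludes hard labels and PLS. We know of no earlier proof of Predictions 1--4 as a whole.

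Because each batch is fresh, one could also adapt an existing general method step by step. The convex Gaussian min-max theorem \citep{thrampoulidis} has been used in this way for other iterations \citep{chandrasekher}. That route requires Gordon's comparison inequality, a minimax exchange on compact sets, and the scalarization and uniform convergence of an auxiliary problem. The AMP route \citep{bayati12,donoho,loureiro} requires a state evolution theorem \citep{bayati11} and a proof that the iterates converge. The leave-one-out route \citep{elkaroui} requires higher derivatives of the loss and resolvent estimates. Here Lemma~\ref{lem:key} takes the place of these tools.

Several ideas in our proof are borrowed. Conditioning a Gaussian matrix on adaptively chosen directions is the method of \citet{bolthausen}, where a recursion like our $\tau_k=\psi(\tau_{k-1})$ describes the overlaps of the iterates. Alternating between rows and columns is familiar from the bidiagonalization of Gaussian matrices \citep{silverstein} and from \citet{lu}. Orthogonal increments appear in incremental and orthogonalized AMP \citep{montanari19,montanariwu}. Locating a convex minimizer through an almost stationary point is the strategy of \citet{bayati12} and \citet{donoho}. The statement nearest to Lemma~\ref{lem:key} is the fixed-point stage of \citet[Corollary~3.1]{montanarizhou}, which has essentially the same two hypotheses and is proved by state evolution. What we add is the choice of query directions: they are the Doob increments of the \emph{final answer}. They are asymptotically orthogonal from the outset, so there are no Onsager terms and no covariance recursion to track. Finally, the Hilbert-space problem in Appendix~\ref{app:solve} follows \citet{mrsy} and \citet{bellec}.

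\subsection{Notations}
Table~\ref{tab} collects the notation. Besides basic probability, convex analysis and Gaussian integration by parts, we use two standard facts.
\begin{itemize}
\item If $\xi\sim\gN(0,1)$ and $F:\R\to\R$ is Lipschitz, then ${\rm Var}\,F(\xi)\le\E F'(\xi)^2$. This is the Gaussian Poincar\'e inequality \citep{chernoff}.
\item A matrix with $O(N)$ rows and columns and iid $\gN(0,1)$ entries has operator norm at most $C\sqrt N$ with probability tending to one \citep[Theorem~4.4.5]{vershynin}.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{|ll|}
\hline
Notation & Description\\
\hline\hline
$\nu$, $i$, $t$ & indices of samples, weight coordinates and ST steps\\
$|\cdot|$ & absolute value or Euclidean norm\\
$\|(\bm w,B)\|$ & $|\bm w|/\sqrt N+|B|$\\
$\pto$, $o_P$ & convergence and little-$o$ in probability as $N\to\infty$\\
whp & with probability tending to one\\
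$\bm A\approx\bm A'$ & $N^{-1}\sum_\nu|A_\nu-A'_\nu|^j\pto0$ for every integer $j\ge1$\\
polynomial growth & Borel, and bounded in absolute value by a polynomial\\
$C$ & a constant independent of $N$, which may change between lines\\
$H(x)$ & $\Prob(\xi>x)$ for $\xi\sim\gN(0,1)$\\
\hline
\end{tabular}
\caption{Notations}\label{tab}
\end{table}

\section{Problem setup}\label{sec:setup}
We use the model of \citet{takahashi}. Fix $T$ and let $\bm v=(1,\dots,1)\in\R^N$. Each step $t=0,\dots,T$ receives an independent batch of $M$ iid points
\[
\bm x_\nu=(2y_\nu-1)\frac{\bm v}{\sqrt N}+\bm z_\nu,\qquad y_\nu\sim{\rm Bernoulli}(\rho),\quad \bm z_\nu\sim\gN(0,\Delta I_N),
\]
with $y_\nu$ and $\bm z_\nu$ independent, $\rho\in(0,1)$ and $\Delta>0$. We let $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$. The parameters $(M,\alpha,\rho,\Delta)$ equal $(M_L,\alpha_L,\rho_L,\Delta_L)$ at $t=0$ and $(M_U,\alpha_U,\rho_U,\Delta_U)$ afterwards. The superscript $(t)$ is dropped when the step is clear.

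A parameter $\bm\theta=(\bm w,B)$ gives the logits $u_\nu(\bm\theta)=\bm x_\nu\cdot\bm w/\sqrt N+B$. The estimator $\hat{\bm\theta}^{(t)}=(\hat{\bm w}^{(t)},\hat B^{(t)})$ minimizes
\begin{equation}\label{eq:objective}
\gL^{(t)}(\bm\theta)=\sum_{\nu=1}^M\ell_\nu\big(u_\nu(\bm\theta)\big)+\frac{\lambda^{(t)}}2|\bm w|^2,
\end{equation}
where
\[
\ell_\nu(x)=
\begin{cases}
l_L(y_\nu,x),&t=0,\\
\ind\big(|\tilde u_\nu|>\Gamma\sqrt{\bar q^{(t-1)}}\big)\,l_U(\tilde u_\nu,x),&t\ge1.
\end{cases}
\]
Here $\tilde u_\nu=u_\nu(\hat{\bm\theta}^{(t-1)})$ is the logit of the previous classifier on the new point, $\bar q^{(t)}=|\hat{\bm w}^{(t)}|^2/N$, and $\Gamma\ge0$ is the PLS threshold. In terms of a link $\sigma$, a pseudo-labeler $\sigma_{\rm pl}$ and losses $l,l_{\rm pl}$, one has $l_L(y,x)=l(y,\sigma(x))$ and $l_U(\tilde u,x)=l_{\rm pl}(\sigma_{\rm pl}(\tilde u),\sigma(x))$. For definiteness, $\hat{\bm\theta}^{(t)}$ is the minimizer of least Euclidean norm, and it is zero if no minimizer exists.

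\begin{assumption}\label{ass:loss}
The functions $l_L$ and $l_U$ have polynomial growth and are convex in their second argument. For $t\ge1$, $\lambda^{(t)}>0$. Either $\lambda^{(0)}>0$, or $\lambda^{(0)}=0$ and $l_L(y,\cdot)$ is twice continuously differentiable.
\end{assumption}

Convexity and the ranges of $\lambda^{(t)}$ are as in \citet{takahashi}. That paper differentiates the loss twice and exchanges limits and integrals freely. We use the growth condition to justify such exchanges, and we need derivatives only when $\lambda^{(0)}=0$.

\subsection{Generalization error}
Let $\bar m^{(t)}=\bm v\cdot\hat{\bm w}^{(t)}/N$, and draw a test point from the mixture with parameters $(\rho_*,\Delta_*)$, which may be either the labeled or the unlabeled ones. Given its label, its logit is Gaussian. When $\bar q^{(t)}>0$, the sign of the logit is therefore wrong with probability $\bar\epsilon_{\rm g}^{(t)}=\epsilon_{\rm g}(\bar q^{(t)},\bar m^{(t)},\hat B^{(t)})$, where
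\begin{equation}\label{eq:error}
\epsilon_{\rm g}(q,m,B)=\rho_*H\Big(\frac{m+B}{\sqrt{\Delta_*q}}\Big)+(1-\rho_*)H\Big(\frac{m-B}{\sqrt{\Delta_*q}}\Big).
\end{equation}

\section{Sharp asymptotics of ST}\label{sec:sharp}
Subsection~\ref{sub:key} contains the construction that replaces the replica calculation. Subsection~\ref{sub:result} states the resulting description of ST.

\subsection{Sequential exposure of a Gaussian matrix}\label{sub:key}
At the minimizer of a ridge problem with design $G$, the loss derivatives are a function of $G\bm w$, and $\bm w$ is proportional to $G^\top$ applied to those derivatives. We build such a pair piece by piece, so that each piece depends only on what has already been revealed.

Call $Z_1,\dots,Z_M$ an \emph{approximate sample} of a random vector $Z$ with finite moments if they are iid for each $N$ and $\E F(Z_1)\to\E F(Z)$ for every $F$ of polynomial growth. If $\bm\xi_1,\dots,\bm\xi_k\in\R^M$ are independent standard Gaussian vectors, independent of the $Z_\nu$, Chebyshev's inequality gives the law of large numbers
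\begin{equation}\label{eq:lln}
\frac1N\sum_{\nu=1}^MF(Z_\nu,\xi_{1\nu},\dots,\xi_{k\nu})\pto\alpha\,\E F(Z,\xi_1,\dots,\xi_k)
\end{equation}
for every $F$ of polynomial growth, continuous or not. For a function of these scalar variables, the same letter in bold denotes the vector of its $M$ values.

\begin{lemma}\label{lem:key}
Let $(Z_\nu)$ be an approximate sample of $Z$. Let $G$ be an independent $M\times n$ matrix with iid $\gN(0,1)$ entries, where $M/N\to\alpha$ and $n/N\to1$. Let $\xi\sim\gN(0,1)$ be independent of $Z$, and let $\phi=\phi(Z,\xi)$ have polynomial growth, be $1$-Lipschitz in $\xi$, and satisfy
\[
\alpha\E\phi^2=1,\qquad \vartheta:=\alpha\E(\partial_\xi\phi)^2<1.
\]
Then, on an enlarged probability space, there are a vector $\bm\xi\sim\gN(0,I_M)$ independent of $(Z_\nu)$ and a random $\bm e\in\R^n$ with $|\bm e|\to1$ such that
\begin{equation}\label{eq:key}
G\bm e\approx\bm\xi+\bm\phi,\qquad
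\Big|\frac1NG^\top\bm\phi-\big(1+\alpha\E[\xi\phi]\big)\bm e\Big|\pto0.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: martingale increments.} Write $\xi=\beta_1$ for a standard Brownian motion $\beta$ independent of $Z$, and put $\psi(\tau)=\alpha\E\big[\E[\phi\mid Z,\beta_\tau]^2\big]$. The Poincar\'e inequality, applied to the increment $\beta_1-\beta_\tau$, gives
\[
0\le1-\psi(\tau)=\alpha\E\,{\rm Var}(\phi\mid Z,\beta_\tau)\le\vartheta(1-\tau).
\]
So the times $\tau_0=0$, $\tau_k=\psi(\tau_{k-1})$ increase strictly to $1$; we stop the sequence if it reaches $1$. Set $\phi_0=0$ and, for $k\ge1$,
\[
\phi_k=\E[\phi\mid Z,\beta_{\tau_{k-1}}],\quad c_k=\sqrt{\tau_k-\tau_{k-1}},\quad
\xi_k=\frac{\beta_{\tau_k}-\beta_{\tau_{k-1}}}{c_k},\quad d_k=\frac{\phi_k-\phi_{k-1}}{c_k}.
\]
The $\xi_k$ are iid $\gN(0,1)$, and $d_k$ is a function of $(Z,\xi_1,\dots,\xi_{k-1})$ of polynomial growth. The sequence $(\phi_k)_{k\ge1}$ is a Doob martingale, and the times were chosen so that $\alpha\E\phi_k^2=\tau_k$. Together with $\E[\xi_k\mid Z,\xi]=c_k\xi$, this gives
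\begin{equation}\label{eq:moments}
\alpha\E[d_jd_k]=\delta_{jk},\quad \alpha\E[\phi d_k]=c_k,\quad \E[\phi\xi_k]=c_k\E[\xi\phi],\quad \alpha\E(\phi-\phi_k)^2=1-\tau_k.
\end{equation}

\emph{Step 2: one row and one column per increment.} Fix $K$. We construct orthonormal vectors $\bm f_1,\dots,\bm f_K\in\R^M$, orthonormal vectors $\bm e_1,\dots,\bm e_K\in\R^n$, and Gaussian vectors $\bm\xi_1,\dots,\bm\xi_K$. Let $\Pi_k$ be the projection onto $\{\bm f_1,\dots,\bm f_k\}^\perp$. At the start of round $k$, the vector $\bm d_k$ is already known.
\begin{enumerate}
\item Obtain $\bm f_k$ from $\bm d_k$ by Gram--Schmidt. If $\bm d_k\in\spn(\bm f_1,\dots,\bm f_{k-1})$, pick a unit vector orthogonal to this span by a fixed rule.
\item Reveal the component of $G^\top\bm f_k$ orthogonal to $\bm e_1,\dots,\bm e_{k-1}$. Call its length $\kappa_k$ and its direction $\bm e_k$.
\item Reveal $\Pi_kG\bm e_k$. Add an independent standard Gaussian vector of $\spn(\bm f_1,\dots,\bm f_k)$, and call the sum $\bm\xi_k$.
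\end{enumerate}
Given everything revealed after $k$ rounds, the block of $G$ from $\{\bm e_1,\dots,\bm e_k\}^\perp$ to $\{\bm f_1,\dots,\bm f_k\}^\perp$ is standard Gaussian. This follows by induction from rotational invariance, since each round removes a row of the current block and then a column of the remainder, each in a direction that is already known. In particular, $\kappa_k^2$ is chi-squared with $n-k+1$ degrees of freedom, and $\bm\xi_k\sim\gN(0,I_M)$ is independent of $(Z_\nu)$ and of all vectors constructed before it.

By construction, $G^\top\bm f_j\in\spn(\bm e_1,\dots,\bm e_j)$. Hence $\bm f_j\cdot G\bm e_k$ equals $0$ for $j<k$ and $\kappa_k$ for $j=k$, which gives the exact identity
\begin{equation}\label{eq:exact}
G\bm e_k=\Pi_k\bm\xi_k+\kappa_k\bm f_k.
\end{equation}

\emph{Step 3: summation.} By \eqref{eq:lln} and \eqref{eq:moments}, the Gram matrix of the vectors $\bm d_k/\sqrt N$ tends to the identity. Therefore $\sqrt N\bm f_k=\sum_{j\le k}(\delta_{jk}+o_P(1))\bm d_j\approx\bm d_k$. Also $\kappa_k/\sqrt N\pto1$, and $\Pi_k\bm\xi_k\approx\bm\xi_k$ because $\bm f_j\cdot\bm\xi_k\sim\gN(0,1)$ for $j\le k$. Thus \eqref{eq:exact} becomes
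\begin{equation}\label{eq:column}
G\bm e_k\approx\bm\xi_k+\bm d_k.
\end{equation}
With one more independent standard Gaussian vector $\bm\xi_*$, define
\[
\bm e=\sum_{k\le K}c_k\bm e_k,\qquad \bm\xi=\sum_{k\le K}c_k\bm\xi_k+\sqrt{1-\tau_K}\,\bm\xi_*.
\]
Then $|\bm e|^2=\tau_K$, and $\bm\xi$ has the required law. Summing \eqref{eq:column} gives $G\bm e\approx\sum_kc_k\bm\xi_k+\bm\phi_K$, so for every $j\ge1$,
\[
\frac1N\sum_\nu\big|(\bm\xi+\bm\phi-G\bm e)_\nu\big|^j\pto\alpha\E\big|\beta_1-\beta_{\tau_K}+\phi-\phi_K\big|^j.
\]
The right side tends to zero as $K\to\infty$, since $\phi$ is Lipschitz in $\xi$ and $\tau_K\to1$.

For the second assertion, \eqref{eq:column} and \eqref{eq:moments} give, for $k\le K$,
\[
\frac1N\bm e_k\cdot G^\top\bm\phi\pto\alpha\E[\phi(\xi_k+d_k)]=\big(1+\alpha\E[\xi\phi]\big)c_k.
\]
Since $\bm\phi_K\in\spn(\bm f_1,\dots,\bm f_K)$, we have $G^\top\bm\phi_K\in\spn(\bm e_1,\dots,\bm e_K)$. The part of $G^\top\bm\phi/N$ orthogonal to this span therefore has length at most
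\[
\|G\|_{\rm op}\,|\bm\phi-\bm\phi_K|/N\le C\sqrt{1-\tau_K}+o_P(1),
\]
with $C$ independent of $K$. Letting $K=K(N)\to\infty$ slowly enough proves \eqref{eq:key}. If the sequence stops at $\tau_K=1$, then $\phi_K=\phi$ almost surely and this $K$ suffices.
\end{proof}

\subsection{Limiting description}\label{sub:result}

\subsubsection{Self-consistent equations}
Below, $q',m',B'$ denote the values at step $t-1$, and $s=2y-1$ with $y\sim{\rm Bernoulli}(\rho)$.

\begin{definition}[Self-consistent equations; \citealp{takahashi}]\label{def}
At step $t\ge1$, let $(\tilde h,h)$ be Gaussian given $y$, with mean $(sm'+B',\,sm+B)$ and covariance $\Delta\left(\begin{smallmatrix}q'&R\\R&q\end{smallmatrix}\right)$. Put $\ell(x)=\ind(|\tilde h|>\Gamma\sqrt{q'})\,l_U(\tilde h,x)$ and
\begin{equation}\label{eq:prox}
U=\argmin_{x\in\R}\Big[\frac{(x-h)^2}{2\Delta\chi}+\ell(x)\Big],\qquad p=\frac{h-U}{\Delta\chi}\in\partial\ell(U).
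\end{equation}
A solution at step $t$ consists of real numbers $(q,\chi,R,m,B,\hat Q,\hat\chi,\hat R,\hat m)$, with $\chi,\hat\chi>0$, such that
\begin{equation}\label{eq:sc1}
\begin{gathered}
\chi=\frac1{\hat Q+\lambda},\qquad m=\chi(\hat m+\hat Rm'),\qquad R=\chi(\hat mm'+\hat Rq'),\\
q=\chi^2\big(\hat m^2+2\hat m\hat Rm'+\hat R^2q'+\hat\chi\big),
\end{gathered}
\end{equation}
and
\begin{equation}\label{eq:sc2}
\begin{gathered}
\hat Q=\alpha\Delta\E[\partial_hp],\qquad \hat R=-\alpha\Delta\E[\partial_{\tilde h}p],\qquad \hat m=-\alpha\E[sp],\\
\hat\chi=\alpha\Delta\E[p^2],\qquad \E[p]=0.
\end{gathered}
\end{equation}
At $t=0$, put $\ell(x)=l_L(y,x)$ and $\hat R=0$, and omit $\tilde h$ and $R$.
\end{definition}

Expectations of derivatives are defined by moving the derivative onto the Gaussian density, so jumps in $\tilde h$ contribute boundary terms, as in \citet{takahashi}. Our $U$ is $h_u+\hat{\mathsf u}$ in that paper, and $p=\ell'(U)$ when $\ell$ is differentiable.\footnote{Definition~1 of \citet{takahashi} prints $\hat m$ without the minus sign. We use the sign obtained in the saddle point calculation of its Appendix~A, which agrees with \citet{mignacco}. The Gaussian fields there are read as having variance $\Delta$, as indicated under its expectation signs. The requirement $\hat\chi>0$ only removes the case $q=0$, where \eqref{eq:error} is undefined: if $p=0$, then $\hat m=0$, and \eqref{eq:stationary} below gives $\hat R=0$ for $t\ge1$.} The predictions refer to \emph{the} solution of these equations. We record this premise explicitly and return to it in Section~\ref{sec:solve}.

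\begin{assumption}\label{ass:unique}
For $t=0,\dots,T$ in turn, the equations at step $t$ have exactly one solution.
\end{assumption}

\subsubsection{Model parameter, generalization error and logits}
With iid standard Gaussian variables $\xi_w^{(t)}$ and $W^{(-1)}=0$, define
\begin{equation}\label{eq:W}
W^{(t)}=\frac{\hat m^{(t)}+\hat R^{(t)}W^{(t-1)}+\sqrt{\hat\chi^{(t)}}\,\xi_w^{(t)}}{\hat Q^{(t)}+\lambda^{(t)}}.
\end{equation}
Let $S^{(1)},\dots,S^{(T)}$ be independent, with $S^{(t)}$ distributed as $(y,\tilde h,U)$ at step $t$. Their finite-size counterparts are $S_\nu^{(t)}=(y_\nu,\tilde u_\nu,u_\nu(\hat{\bm\theta}^{(t)}))$, evaluated on batch $t$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:loss} and~\ref{ass:unique}, all the objectives \eqref{eq:objective} have minimizers whp, and the following hold for bounded continuous $g_w$ and $g_u$.
\begin{enumerate}
\item[(i)] For every $t$, $\hat B^{(t)}\pto B^{(t)}$. For each fixed $i$, $(\hat w_i^{(t)})_{t=0}^T$ converges in law to $(W^{(t)})_{t=0}^T$, and
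\[
\frac1N\sum_{i=1}^Ng_w\big((\hat w_i^{(t)})_{t=0}^T\big)\pto\E g_w\big((W^{(t)})_{t=0}^T\big).
\]
\item[(ii)] For every $t$, $\bar q^{(t)}\pto q^{(t)}$, $\bar m^{(t)}\pto m^{(t)}$ and $\bar\epsilon_{\rm g}^{(t)}\pto\epsilon_{\rm g}(q^{(t)},m^{(t)},B^{(t)})$. For $t\ge1$, $\hat{\bm w}^{(t-1)}\cdot\hat{\bm w}^{(t)}/N\pto R^{(t)}$.
\item[(iii)] For each fixed $\nu$, $(S_\nu^{(t)})_{t=1}^T$ converges in law to $(S^{(t)})_{t=1}^T$, and
\[
\frac1{M_U}\sum_{\nu=1}^{M_U}g_u\big((S_\nu^{(t)})_{t=1}^T\big)\pto\E g_u\big((S^{(t)})_{t=1}^T\big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Parts (i), (ii) and (iii) are Predictions 2, 3 and 4 of \citet{takahashi}, together with the concentration that is assumed there. For bounded continuous $g_B$, part (i) also evaluates the generating functional of Prediction 1:
\[
\lim_{N\to\infty}\E\,e^{\epsilon_wg_w((\hat w_i^{(t)})_t)+\epsilon_Bg_B((\hat B^{(t)})_t)}
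=\E\big[e^{\epsilon_wg_w((W^{(t)})_t)}\big]\,e^{\epsilon_Bg_B((B^{(t)})_t)}.
\]
As with any convergence in law, the formulas for expectations extend to test functions that are almost surely continuous at the limit and uniformly integrable along the sequence.

\section{Analysis of the self-consistent equations}\label{sec:solve}
The next result verifies Assumption~\ref{ass:unique}. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:solve}
Let Assumption~\ref{ass:loss} hold, let $\lambda^{(t)}>0$, and suppose that the steps before $t$ have been solved. Suppose that the random function $\ell$ of Definition~\ref{def} satisfies the following conditions.
\begin{enumerate}
\item[(a)] It is nonnegative and differentiable, and with positive probability it is strictly convex.
\item[(b)] The function $b\mapsto\E\ell'(b)$ takes both signs.
\item[(c)] There is no constant $b$ with $\ell'(b)=0$ almost surely.
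\end{enumerate}
Then the equations at step $t$ have exactly one solution.
\end{proposition}

The proof is in Appendix~\ref{app:solve}. Consider the squared loss with $\sigma=\sigma_{\rm pl}={\rm id}$, or the cross-entropy loss with a sigmoid link and either sigmoid pseudo-labels of any temperature or hard pseudo-labels. On a selected point, $\ell'(b)=\sigma(b)-\hat y$, where $\hat y$ is the label or pseudo-label. Both labels occur, and $\tilde h$ has a positive density, so $\hat y$ is not constant on the selected points. Conditions (a)--(c) follow. For these losses, Theorem~\ref{thm:main} thus holds for all positive regularization parameters and all $\alpha$, $\rho$, $\Delta$ and $\Gamma$, with no further hypothesis.

\section{Summary and conclusion}\label{sec:summary}
We have proved the sharp description of ST predicted by \citet{takahashi}. The proof starts from the solution of the scalar equations and realizes it in the data matrix. The equation for $\hat\chi$ supplies the normalization $\alpha\E\phi^2=1$. The equation for $\hat Q$ makes the times $\tau_k$ converge to one and makes the gradient negligible in the directions orthogonal to $\bm v$ and the previous weight. The other equations handle these two directions and the bias.

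The argument uses spherical noise, a ridge penalty and a fresh batch at every step. It keeps $T$ fixed and gives no rate in $N$. The small-regularization expansions of \citet{takahashi} now start from a proved limit, but they involve further assumptions that we have not examined.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
We write the argument for $t\ge1$. At $t=0$, delete $\bm w'$, $X_2$, $a_2$, $R$, $\hat R$, the previous logit and the selection flag, and take $\Sigma=1$.

\subsection{The equations as stationarity conditions}\label{app:scalar}
Put
\[
a=(a_1,a_2)=\chi(\hat m,\hat R),\qquad r=\chi\sqrt{\hat\chi}>0,\qquad \Sigma=\begin{pmatrix}1&m'\\m'&q'\end{pmatrix}.
\]
Then \eqref{eq:sc1} gives $(m,R)=\Sigma a$ and $q=a\cdot\Sigma a+r^2$, and \eqref{eq:W} reads $W^{(t)}=a_1+a_2W^{(t-1)}+r\xi_w^{(t)}$. By induction,
\begin{equation}\label{eq:Wmoments}
\E W^{(t)}=m,\qquad \E(W^{(t)})^2=q,\qquad \E[W^{(t)}W^{(t-1)}]=R.
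\end{equation}
In particular $q-m^2\ge r^2>0$ at every step, so $\Sigma$ is positive definite.

Given $y$, let $X=(X_1,X_2)\sim\gN(s(1,m'),\Delta\Sigma)$, and let $\xi\sim\gN(0,1)$ be independent of $(y,X)$. The fields of Definition~\ref{def} can be realized as
\begin{equation}\label{eq:fields}
\tilde h=B'+X_2,\qquad h=B+a\cdot X+\sqrt\Delta\,r\xi.
\end{equation}
Gaussian integration by parts given $y$, together with the first line of \eqref{eq:sc2}, yields
\begin{equation}\label{eq:stein}
\begin{aligned}
\alpha\E[pX]&=\alpha\E[sp]\,(1,m')+\alpha\Delta\E[\partial_{\tilde h}p]\,(m',q')+\alpha\Delta\E[\partial_hp]\,\Sigma a\\
&=\Sigma\big(\hat Qa-(\hat m,\hat R)\big).
\end{aligned}
\end{equation}
Since $(\hat m,\hat R)=(\hat Q+\lambda)a$, we obtain
\begin{equation}\label{eq:stationary}
\E p=0,\qquad \alpha\E[pX]+\lambda\Sigma a=0.
\end{equation}

Let $Z=(y,X_1,\tilde h,\iota)$, where $\iota=\ind(|\tilde h|>\Gamma\sqrt{q'})$. Using $\ell=\iota\,l_U(\tilde h,\cdot)$ and $X_2=\tilde h-B'$, regard $h$, $U$, $p$ and
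\[
\phi:=\frac{U-h}{\sqrt\Delta\,r}=-\sqrt{\Delta/\hat\chi}\;p
\]
as functions of $(Z,\xi)$. They have polynomial growth, because monotonicity of $\partial\ell$ bounds $|p|$ by the size of any subgradient at $h$, and hence by $\max_\pm|\ell(h\pm1)-\ell(h)|$. The proximal map $h\mapsto U$ is nondecreasing and $1$-Lipschitz. So $\phi$ is $1$-Lipschitz in $\xi$, and $\omega:=-\partial_\xi\phi=\Delta\chi\,\partial_hp$ lies in $[0,1]$. The equations for $\hat\chi$, $\hat Q$ and $\chi$ now give
\begin{equation}\label{eq:phi}
\alpha\E\phi^2=1,\qquad \alpha\E\omega=\chi\hat Q=1-\lambda\chi,\qquad 1+\alpha\E[\xi\phi]=\lambda\chi.
\end{equation}
If $\lambda>0$, then $\alpha\E\omega^2\le\alpha\E\omega<1$. If $\lambda=0$, then $\omega=\Delta\chi\ell''(U)/(1+\Delta\chi\ell''(U))<1$, so $\alpha\E\omega^2<\alpha\E\omega=1$. In both cases $\phi$ satisfies the hypotheses of Lemma~\ref{lem:key}.

Finally, let $D(b)=\ell(U+b)-\ell(U)-pb$. This function is convex and nonnegative, and it vanishes at $0$. We claim that
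\begin{equation}\label{eq:nondeg}
\Prob\big(D(b)>0\big)>0\qquad\text{for every }b\ne0.
\end{equation}
Otherwise $p\in\partial\ell(U+b)$ almost surely. Replacing $B$ by $B+b$ would then shift $h$ and $U$ by $b$ and leave $p$ unchanged. This would give a second solution, contrary to Assumption~\ref{ass:unique}. Uniqueness is used nowhere else.

\subsection{A single step}
\begin{lemma}\label{lem:step}
Fix a solution at step $t$ that satisfies \eqref{eq:nondeg}. Replace $\hat{\bm\theta}^{(t-1)}$ by a deterministic sequence $(\bm w',B'_N)$ with $(|\bm w'|^2/N,\bm v\cdot\bm w'/N,B'_N)\to(q',m',B')$. Let $P$ be the projection onto $\spn(\bm v,\bm w')$, and let $P^\perp=I_N-P$. Then a minimizer exists whp,
\[
\hat B\pto B,\qquad \frac{|P\hat{\bm w}-a_1\bm v-a_2\bm w'|}{\sqrt N}\pto0,\qquad \frac{|P^\perp\hat{\bm w}|}{\sqrt N}\pto r,
\]
and the empirical law of $(S_\nu)_\nu$ converges weakly, in probability, to the law of $(y,\tilde h,U)$.
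\end{lemma}

\begin{proof}
\emph{Step 1: a trial point.} Let
\[
Z_\nu=\big(y_\nu,\ \bm x_\nu\cdot\bm v/\sqrt N,\ \tilde u_\nu,\ \ind(|\tilde u_\nu|>\Gamma|\bm w'|/\sqrt N)\big).
\]
Given $y_\nu$, the two middle entries are Gaussian. Their mean and covariance converge to those of the nondegenerate pair $(X_1,\tilde h)$, and the threshold converges as well. Dominated convergence for the densities shows that $(Z_\nu)$ is an approximate sample of $Z$.

Let $G$ be the restriction to the range of $P^\perp$ of the matrix with rows $\bm z_\nu/\sqrt\Delta$. It is standard Gaussian and independent of $(Z_\nu)$. Take $\bm\xi$ and $\bm e$ from Lemma~\ref{lem:key}, and set
\[
\bm w^\circ=a_1\bm v+a_2\bm w'+r\sqrt N\,\bm e,\qquad \bm\theta^\circ=(\bm w^\circ,B).
\]
Note that $p_\nu\in\partial\ell_\nu(U_\nu)$ holds exactly, since $Z_\nu$ contains the actual logit and selection flag. By \eqref{eq:fields} and the first part of \eqref{eq:key},
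\[
\bm\varepsilon:=\bm u(\bm\theta^\circ)-\bm U\approx\sqrt\Delta\,r\,(G\bm e-\bm\xi-\bm\phi)\approx\bm0.
\]

\emph{Step 2: the trial point is almost stationary.} For $\bm\delta=(\bm\delta_w,\delta_B)$, consider the linear form
\[
\Lambda(\bm\delta)=\frac1N\big(\bm p\cdot\bm u(\bm\delta)+\lambda\,\bm w^\circ\cdot\bm\delta_w\big).
\]
By \eqref{eq:lln}, its values at $(\bm0,1)$, $(\bm v,0)$ and $(\bm w',0)$ converge to $\alpha\E p$ and to the two entries of $\alpha\E[pX]+\lambda\Sigma a$. These vanish by \eqref{eq:stationary}. For $\bm\delta_w$ in the range of $P^\perp$,
\[
\Lambda(\bm\delta_w,0)=-\sqrt{\hat\chi}\,\Big(\frac1NG^\top\bm\phi-\lambda\chi\,\bm e\Big)\cdot\frac{\bm\delta_w}{\sqrt N},
\]
and the vector in parentheses has length $o_P(1)$ by \eqref{eq:key} and \eqref{eq:phi}. Since the Gram matrix of $\bm v/\sqrt N$ and $\bm w'/\sqrt N$ tends to the invertible matrix $\Sigma$, it follows that $\sup_{\|\bm\delta\|\le1}|\Lambda(\bm\delta)|\pto0$.

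Write $D_\nu(b)=\ell_\nu(U_\nu+b)-\ell_\nu(U_\nu)-p_\nu b$. Convexity and polynomial growth give $D_\nu(\varepsilon_\nu)\le C|\varepsilon_\nu|(1+|Z_\nu|+|\xi_\nu|+|\varepsilon_\nu|)^C$. Hence $N^{-1}\sum_\nu D_\nu(\varepsilon_\nu)\pto0$ by Cauchy--Schwarz. Expanding \eqref{eq:objective}, we find that uniformly over bounded $\|\bm\delta\|$,
\begin{equation}\label{eq:expand}
\frac{\gL(\bm\theta^\circ+\bm\delta)-\gL(\bm\theta^\circ)}N
=\frac1N\sum_\nu D_\nu\big(\varepsilon_\nu+u_\nu(\bm\delta)\big)+\frac{\lambda|\bm\delta_w|^2}{2N}+o_P(1).
\end{equation}
The remainder is exactly $\Lambda(\bm\delta)-N^{-1}\sum_\nu D_\nu(\varepsilon_\nu)$, and the two displayed terms are nonnegative.

\emph{Step 3: the minimizer is close to the trial point.} The operator norm bound gives, whp,
\begin{equation}\label{eq:op}
|\bm u(\bm\delta)|\le C\sqrt N\,\|\bm\delta\|\qquad\text{for all }\bm\delta.
\end{equation}
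Fix $b>0$. By \eqref{eq:nondeg} and \eqref{eq:lln}, there is $c>0$ such that whp, for each choice of sign, at least $2cN$ indices satisfy $D_\nu(\pm b)>c$. Let $\eta\in(0,b)$ be a small constant, and consider any $\bm\delta$ with $\|\bm\delta\|=3b$.
\begin{itemize}
\item Suppose $|\bm\delta_w|<\eta\sqrt N$, so that $|\delta_B|\ge2b$. By \eqref{eq:op}, the inequality $|\varepsilon_\nu+u_\nu(\bm\delta)-\delta_B|\le b$ fails for at most $(C\eta^2/b^2+o_P(1))N$ indices. For small $\eta$, this is whp less than $cN$. At every other index, $\varepsilon_\nu+u_\nu(\bm\delta)$ has the sign of $\delta_B$ and size at least $b$. The first term in \eqref{eq:expand} is therefore at least $c^2$.
\item Suppose $|\bm\delta_w|\ge\eta\sqrt N$. Then the second term is at least $\lambda\eta^2/2$. If $\lambda=0$, Appendix~\ref{app:zero} bounds the first term from below by a positive constant instead.
\end{itemize}
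So whp $\gL$ exceeds $\gL(\bm\theta^\circ)$ on the whole sphere of radius $3b$ around $\bm\theta^\circ$. By convexity, minimizers exist and all of them lie inside this sphere. As $b$ is arbitrary, $\|\hat{\bm\theta}-\bm\theta^\circ\|\pto0$, which gives the three limits. By \eqref{eq:op}, also $|\bm u(\hat{\bm\theta})-\bm U|^2/N\pto0$. The assertion on the empirical law follows from \eqref{eq:lln} applied to bounded Lipschitz test functions.
\end{proof}

\subsection{Iterating the step}
We argue by induction on $t$. Suppose that $(\bar q^{(t-1)},\bar m^{(t-1)},\hat B^{(t-1)})\pto(q',m',B')$; at $t=0$ nothing is needed. Batch $t$ is independent of the past, and Lemma~\ref{lem:step} holds for every convergent deterministic sequence. Passing to almost surely convergent subsequences, we may therefore apply it conditionally on the past, with $\bm w'=\hat{\bm w}^{(t-1)}$.

\paragraph{Weights and generalization error.} Given the past, the law of the batch is invariant under orthogonal maps that fix $\bm v$ and $\bm w'$, and the estimator is equivariant under them. So $P^\perp\hat{\bm w}^{(t)}$ is conditionally isotropic in the range of $P^\perp$. On an enlarged space, its direction can be written as that of $P^\perp\bm\xi_w^{(t)}$, where $\bm\xi_w^{(t)}\sim\gN(0,I_N)$ is independent of the past, including the earlier vectors $\bm\xi_w$. As $P$ has rank at most two, Lemma~\ref{lem:step} gives
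\[
\big|\hat{\bm w}^{(t)}-a_1\bm v-a_2\hat{\bm w}^{(t-1)}-r\bm\xi_w^{(t)}\big|=o_P(\sqrt N).
\]
Inductively, $|\hat{\bm w}^{(t)}-\bm W^{(t)}|=o_P(\sqrt N)$, where the $N$ coordinates of $(\bm W^{(t)})_t$ are iid copies of the process \eqref{eq:W}. The law of large numbers, \eqref{eq:Wmoments} and \eqref{eq:error} now give (ii), which closes the induction. They also give the empirical limit in (i). The coordinates of the estimators are exchangeable, so taking expectations gives the limit for a fixed $i$.

\paragraph{Logits.} Given the past, the triples $(S_\nu^{(t)})_\nu$ are exchangeable. Let $F_1,F_2$ be bounded and continuous, with averages $\bar F_1,\bar F_2$ over these triples. For $\nu\ne\nu'$, Lemma~\ref{lem:step} gives
\[
\E\big[F_1(S_\nu^{(t)})F_2(S_{\nu'}^{(t)})\mid\text{past}\big]
=\E[\bar F_1\bar F_2\mid\text{past}]+O(1/N)\pto\E F_1(S^{(t)})\,\E F_2(S^{(t)}).
\]
Apply this for $t=T,T-1,\dots,1$ to products of test functions. It shows that the trajectories of $\nu$ and $\nu'$ converge jointly in law to two independent copies of $(S^{(t)})_{t=1}^T$. This is the first claim in (iii). It also shows that the empirical average in (iii) has the stated limiting mean and vanishing variance. \qed

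\section{The initial step without regularization}\label{app:zero}
This appendix is needed only if $\lambda^{(0)}=0$. We must bound the first term of \eqref{eq:expand} from below on
\[
\mathcal K=\{\bm\delta:\|\bm\delta\|=3b,\ |\bm\delta_w|\ge\eta\sqrt N\}.
\]
We have $\alpha\E\omega=1$ and $\omega<1$, and $\omega=0$ wherever $\ell''(U)=0$. Hence $\alpha\Prob(\ell''(U)>0)=1+4\gamma$ for some $\gamma>0$.

Let $b_0>0$ be small; the constants $C$ below do not depend on it. For fixed $\bm\delta\in\mathcal K$, the variables $u_\nu(\bm\delta)$ are independent, with densities bounded by $1/(\eta\sqrt\Delta)$. The probability that at least $(1+\gamma)N$ of them lie in $[-3b_0,3b_0]$ is thus at most $2^M(Cb_0)^{(1+\gamma)N}$.

Take a net of $\mathcal K$ whose mesh is a small constant multiple of $b_0$. By comparing volumes, it can be chosen with at most $(C/b_0)^{N+1}$ points. By \eqref{eq:op}, moving to the nearest net point changes at most $\gamma N$ logits by more than $b_0$. For $b_0$ small enough, a union bound now shows that whp every $\bm\delta\in\mathcal K$ has $|u_\nu(\bm\delta)|>2b_0$ outside a set of at most $(1+2\gamma)N$ indices. Also $|\varepsilon_\nu|\le b_0$ outside a set of $o_P(N)$ indices.

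Since $\ell''(U)>0$ implies $D(\pm b_0)>0$, there is $c_0>0$ such that whp at least $(1+3\gamma)N$ indices satisfy $\min_\pm D_\nu(\pm b_0)>c_0$. Whp at least $\gamma N/2$ of them avoid both exceptional sets. The first term of \eqref{eq:expand} is then at least $c_0\gamma/2$ throughout $\mathcal K$. \qed

\section{Proof of Proposition~\ref{prop:solve}}\label{app:solve}
\paragraph{Existence.} The objects $\Sigma$, $X$, $Z$, $\xi$ and $\ell$ of Appendix~\ref{app:scalar} do not involve the unknowns of step $t$. With $h$ as in \eqref{eq:fields}, minimize
\[
J(B,a,r,V)=\alpha\E\ell(h+V)+\frac\lambda2(a\cdot\Sigma a+r^2)
\]
over the closed convex cone on which $r\ge0$ and $V=V(Z,\xi)$ satisfies $\alpha\E V^2\le\Delta r^2$. The functional is convex, finite at the origin, and lower semicontinuous by Fatou's lemma. On a sublevel set, $a$, $r$ and $\|V\|_{L^2}$ are bounded. So is $B$, by the inequality $\ell(x)\ge\ell'(b)(x-b)$ at two values of $b$ supplied by (b). A minimizer therefore exists by weak compactness. Put $U=h+V$ and $p=\ell'(U)$ at this minimizer.

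First, $p$ is not almost surely zero. If it were, multiply all variables by $1-\epsilon$. The increment $\ell((1-\epsilon)U)-\ell(U)$ lies in $[0,\epsilon\ell(0)]$ and is $o(\epsilon)$ pointwise, so its expectation is $o(\epsilon)$. The penalty decreases at first order unless $a=0$ and $r=0$. In that case $U=B$, contrary to (c).

Second, $r>0$. Otherwise $V=0$, and $p$ is a function of $Z$ of polynomial growth, so $\E[p\xi]=0$. The feasible choice $r=\epsilon$, $V=-\epsilon p\sqrt{\Delta/(\alpha\E p^2)}$ would then decrease $J$ at first order.

Now hold $(B,a,r)$ fixed. The point $V=0$ is strictly feasible, so the constraint on $V$ has a Lagrange multiplier $\mu\ge0$: the optimal $V$ minimizes $\E[\ell(h+V)+\mu V^2/2]$ over $L^2$. Thus $p+\mu V=0$ almost surely. Since $p$ is not zero, $\mu>0$ and the constraint is tight. With $\chi=1/(\Delta\mu)$, this is \eqref{eq:prox}, so $V$ has polynomial growth.

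Define $\hat Q,\hat R,\hat m,\hat\chi$ by \eqref{eq:sc2}, and put $(m,R)=\Sigma a$ and $q=a\cdot\Sigma a+r^2$. Tightness says that $r^2=\chi^2\hat\chi$. Differentiating $J$ along $(r,V)\mapsto(1+\epsilon)(r,V)$ and integrating by parts in $\xi$ gives
\[
0=\alpha\E\big[p(\sqrt\Delta\,r\xi+V)\big]+\lambda r^2=r^2(\hat Q-1/\chi+\lambda).
\]
Differentiating in $B$ and $a$ gives \eqref{eq:stationary}. Identity \eqref{eq:stein} used only the definitions of $\hat Q,\hat R,\hat m$, so it applies here and yields $a=\chi(\hat m,\hat R)$. All of \eqref{eq:sc1} and \eqref{eq:sc2} follow.

\paragraph{Uniqueness.} By (a), every solution satisfies \eqref{eq:nondeg}. Apply Lemma~\ref{lem:step} to two solutions with the same sequence $(\bm w',B'_N)$. Their values of $(B,a,r)$ and their laws of $(y,\tilde h,U)$ are limits of the same quantities, so they agree. These determine $\hat\chi=\alpha\Delta\E\ell'(U)^2$, then $\chi=r/\sqrt{\hat\chi}$, and then all the remaining parameters. \qed

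\begin{thebibliography}{99}
\bibitem[Bayati and Montanari(2011)]{bayati11}
M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Transactions on Information Theory}, 57(2), 2011.

\bibitem[Bayati and Montanari(2012)]{bayati12}
M.~Bayati and A.~Montanari. The LASSO risk for Gaussian matrices. \emph{IEEE Transactions on Information Theory}, 58(4), 2012.

\bibitem[Bellec and Koriyama(2023)]{bellec}
P.~C. Bellec and T.~Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254, 2023.

\bibitem[Bolthausen(2014)]{bolthausen}
E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics}, 325, 2014.

\bibitem[Chandrasekher et~al.(2023)]{chandrasekher}
K.~A. Chandrasekher, A.~Pananjady, and C.~Thrampoulidis. Sharp global convergence guarantees for iterative nonconvex optimization with random data. \emph{Annals of Statistics}, 51(1), 2023.

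\bibitem[Chernoff(1981)]{chernoff}
H.~Chernoff. A note on an inequality involving the normal distribution. \emph{Annals of Probability}, 9(3), 1981.

\bibitem[Cui and Lu(2026)]{cuilu}
H.~Cui and Y.~M. Lu. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031, 2026.

\bibitem[Donoho and Montanari(2016)]{donoho}
D.~Donoho and A.~Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probability Theory and Related Fields}, 166, 2016.

\bibitem[El~Karoui(2013)]{elkaroui}
N.~El~Karoui. Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: rigorous results. arXiv:1311.2445, 2013.

\bibitem[Loureiro et~al.(2021)]{loureiro}
B.~Loureiro, G.~Sicuro, C.~Gerbelot, A.~Pacco, F.~Krzakala, and L.~Zdeborov\'a. Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions. arXiv:2106.03791, 2021.

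\bibitem[Lu(2021)]{lu}
Y.~M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. arXiv:2101.07464, 2021.

\bibitem[Mignacco et~al.(2020)]{mignacco}
F.~Mignacco, F.~Krzakala, Y.~M. Lu, and L.~Zdeborov\'a. The role of regularization in classification of high-dimensional noisy Gaussian mixture. arXiv:2002.11544, 2020.

\bibitem[Montanari(2019)]{montanari19}
A.~Montanari. Optimization of the Sherrington--Kirkpatrick Hamiltonian. In \emph{IEEE Symposium on Foundations of Computer Science}, 2019.

\bibitem[Montanari et~al.(2019)]{mrsy}
A.~Montanari, F.~Ruan, Y.~Sohn, and J.~Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544, 2019.

\bibitem[Montanari and Wu(2022)]{montanariwu}
A.~Montanari and Y.~Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101, 2022.

\bibitem[Montanari and Zhou(2024)]{montanarizhou}
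A.~Montanari and K.~Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970, 2024.

\bibitem[Oymak and Gulcu(2020)]{oymak}
S.~Oymak and T.~C. Gulcu. Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006, 2020.

\bibitem[Silverstein(1985)]{silverstein}
J.~W. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. \emph{Annals of Probability}, 13(4), 1985.

\bibitem[Takahashi(2022)]{takahashi}
T.~Takahashi. The role of pseudo-labels in self-training linear classifiers on high-dimensional Gaussian mixture data. arXiv:2205.07739, 2022. Statement numbers refer to the revised version.

\bibitem[Thrampoulidis et~al.(2018)]{thrampoulidis}
C.~Thrampoulidis, E.~Abbasi, and B.~Hassibi. Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Transactions on Information Theory}, 64(8), 2018.

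\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
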